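\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\US}{U_{\mathrm S}}
\newcommand{\UA}{U_{\mathrm A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Learning While Scheduling Under Persistent Drift:\\ Restarted MaxWeight and the Cube-Root Throughput Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-server system, the rate at which a server processes a job type is often unknown and keeps changing. Yang, Srikant and Ying showed that MaxWeight with discounted UCB, tuned to the traffic slackness $\delta$, has asymptotic average queue length $O(1/\delta)$. Their assumptions limit the sustained drift of the rates to $O(\delta^6)$ per slot and exclude abrupt changes. We give an algorithm for the same model that knows neither the slackness nor the speed of change. It tolerates a drift of order $\delta^3$ per slot, together with arbitrary jumps every $\Theta(\delta^{-2})$ slots, and its expected queue length is $O(1/\delta)$ at every time. None of these three bounds has a logarithmic factor, and we prove that no algorithm can improve the order of any of them. In particular, the throughput lost to learning under drift $v$ is $\Theta(v^{1/3})$. We also raise the decay rate of the queue length tail from $\tilde\Theta(\delta^4)$ to $\Omega(\delta/\log^2(1/\delta))$.
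\end{abstract}

\section{Introduction}

Computing clusters, crowdsourcing platforms and clinics all assign jobs of several types to servers of unequal skill. Suppose there are $I$ types and $J$ servers, and server $j$ processes type $i$ at rate $\mu_{i,j}(t)$. If the rates are known, the MaxWeight rule \cite{TE93} sends a free server $j$ to the queue with the largest $Q_i(t)\mu_{i,j}(t)$. When every arrival rate could be raised by $\delta$ without leaving the capacity region, this gives average queue length $O(1/\delta)$.

If the rates are unknown and never settle, the scheduler has to keep learning, and this takes a permanent share of the capacity. Yang, Srikant and Ying \cite{YSY} proved that MaxWeight with discounted upper confidence bounds (UCB) still has asymptotic average queue length $O(1/\delta)$. Their discount factor must be chosen with $\delta$ in mind. Their assumptions also force a rate to take $\Omega(\delta^{-6})$ slots to move by a constant (Appendix~\ref{app:cor}). Yet measuring a rate to accuracy $\delta$ takes only about $\delta^{-2}$ slots, which suggests that a drift of $\delta^3$ per slot should be tolerable. Other work on the problem falls into two groups.

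\paragraph{Time-Invariant Service Rates:} Freund, Lykouris and Weng \cite{FLW} showed that MaxWeight with UCB has time-averaged queue length $\tilde O(1/\delta)$ over every horizon. They also proved a lower bound on the transient cost of learning. Stahlbuhk, Shrader and Modiano \cite{SSM} obtained bounded cumulative queue length regret for a single queue. In this setting old samples stay valid, so learning costs no throughput.

\paragraph{Time-Varying Service Rates:} Nguyen and Modiano \cite{NM} stabilize wireless networks whose rates have sublinear variation, using sliding-window UCB and frames whose size depends on $\delta$. Huang, Golubchik and Huang \cite{HGH} restrict the variation of a stabilizing reference policy instead of the variation of the rates. For one server, they obtain asymptotic average queue length $O(1/\delta)$ when this variation is $O(t^{1/2-a})$, and $\delta^{-O(1/a)}$ when it is $O(t^{1-a})$. Dai and Huang \cite{DH} extend that approach to multi-hop networks. Conditions on a reference policy neither imply nor follow from ours. Lee and Kim \cite{LK} allow adversarial service for one queue and compete with the best fixed server. None of these results says how fast the best assignment can keep changing before stability is lost.

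\medskip
This paper determines that speed up to a factor independent of $\delta$, and attains it without tuning.

\begin{itemize}[leftmargin=*]
\item \textbf{Theoretical Results:} We propose \emph{Restarted MaxWeight}, whose only inputs are $I$, $J$ and a bound on the service times. It keeps the expected total queue length at $O(1/\delta)$ at all times, under drift $\Theta(\delta^3)$ and jumps every $\Theta(\delta^{-2})$ slots (Theorem~\ref{thm:main}). If the drift or the jump frequency is larger by a factor independent of $\delta$, every algorithm is unstable on some instance (Theorem~\ref{thm:lower}).

\item \textbf{Methodology:} The algorithm never tests the rates for a change. It discards its estimates when a Lyapunov function rises by more than a set amount, so a jump or an unlucky sample does limited damage. The learner then has to succeed only with constant probability, which avoids logarithmic factors. The same Lyapunov function selects the time scale of learning.

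Several ingredients come from earlier work. Periodic restarts and the cube-root trade-off for drifting bandits are due to Besbes, Gur and Zeevi \cite{BGZ}. Our lower bound adapts their construction and the change of measure of \cite{ACFS}, which \cite{FLW} applied to stationary queues. Removing logarithms by a horizon-dependent bonus and peeling follows Audibert and Bubeck \cite{AB}. Abandoning a learner that misses a target appears in model selection \cite{PDGB}, in satisficing bandits \cite{FMZ}, and in the time-out and backlog tests of \cite{SSM,LK}. Nonlinear queue weights are classical \cite{ESP}.
\end{itemize}

\subsection{Comparison with MaxWeight with Discounted UCB}

The table shows the dependence on $\delta$ for a fixed system. The hypotheses of \cite[Theorem 1]{YSY} imply ours, and our any-time bound is then at most an absolute constant times their asymptotic bound (Corollary~\ref{cor}). Our guarantees concern a different algorithm; we prove nothing new about discounted UCB itself.

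\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite{YSY} & This paper\\
\midrule
Tuning & discount factor & none\\
Sustained drift per slot & $O(\delta^6)$ & $\Theta(\delta^3)$, optimal\\
Jumps of constant size & not covered & every $\Theta(\delta^{-2})$ slots, optimal\\
Queue length $O(1/\delta)$ & asymptotic time average & in expectation at every time\\
Decay rate of the tail & $\tilde\Theta(\delta^4)$ & $\Omega(\delta/\log^2(1/\delta))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Model}

We use the model of \cite{YSY}. In slot $t=0,1,\dots$, queue $i$ receives $A_i(t)\le\UA$ jobs, with mean $\lambda_i(t)$, where $\UA\ge1$. An available server may start a waiting job. A type-$i$ job started by server $j$ in slot $t$ needs $S_{i,j}(t)\in\{1,\dots,\US\}$ slots, with mean $1/\mu_{i,j}(t)$. Service is nonpreemptive, so the job leaves at the end of slot $t+S_{i,j}(t)-1$. All the variables $A_i(t)$ and $S_{i,j}(t)$ are independent. The scheduler observes arrivals and completions, but not $\lambda$ or $\mu$.

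Let $Q_i(t)$ count the type-$i$ jobs waiting or in service at the beginning of slot $t$. Let $D_{i,j}(t)$ indicate that server $j$ completes a type-$i$ job in slot $t$. Then
\[
Q_i(t+1)=Q_i(t)+A_i(t)-\sum_jD_{i,j}(t),\qquad Q_i(0)=0 .
\]
Write $q(t)=\sum_iQ_i(t)$. The system is \emph{stable} if $\limsup_t\frac1t\sum_{\tau\le t}E[q(\tau)]<\infty$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Algorithm}

The algorithm divides time into phases, phases into trials, and trials into blocks.

\paragraph{Weights.} Each phase fixes a cap $L\ge J$. Let $\phi(x)=\int_0^x\min\{1,(z-J)^+/L\}\,dz$, and define
\[
u_i(t)=\phi'(Q_i(t)),\qquad \Phi(t)=\sum_i\phi(Q_i(t)),\qquad \Psi(t)=(\Phi(t)-IL)^+ .
\]
These definitions give
\begin{equation}\label{eq:psi}
q(t)-3IL\le\Psi(t)\le q(t),\qquad \Psi(t+1)\le\Psi(t)+I\UA,\qquad \Psi(t)>0\ \Rightarrow\ \max_iu_i(t)=1 .
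\end{equation}

\paragraph{Trials and blocks.} A \emph{scale} is a pair of integers $(m,k)$ with $0\le m\le k$. With $c_1=3\cdot10^4$, its parameters are
\begin{equation}\label{eq:scale}
\eta=2^{-m},\qquad h=\US/\eta^2,\qquad H=Ih,\qquad T=2^{k-m}H,\qquad B=c_1J\eta T .
\end{equation}
A \emph{trial} begun at time $s$ is over at time $s+T$ or at the first $t$ with $\Psi(t)>\Psi(s)+B$, whichever comes first. It is divided into consecutive \emph{blocks} of $H$ slots.

Suppose that server $j$ has started and finished $N$ type-$i$ jobs in the current block before slot $t$, and that their total service time is $X$. The UCB of the rate is
\[
\bar\mu_{i,j}(t)=\min\{1,\ N/X+b(X)\},\qquad b(X)=\eta\,(h/X)^{3/4},
\]
with $\bar\mu_{i,j}(t)=1$ if $N=0$. Thus $1/\US\le\bar\mu_{i,j}(t)\le1$.

\paragraph{Phases.} A \emph{phase} of level $n\ge0$ begun at time $s$ uses
\[
L=J\US2^n,\qquad x_n=12IL,\qquad G_n=12I\US4^n,\qquad \ell(t)=x_n-J2^{-n}(t-s).
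\]
The target $\ell$ falls from $x_n$ to $0$ in $G_n$ slots. Each scale with $k\le n$ receives the allowance
\[
a_{m,k}=\frac{x_n}{64}\,\omega(n,k)\,\omega(k,m),\qquad\text{where }\ \omega(n,k)=(1+\min\{k,n-k\})^{-2}.
\]
List these scales in any fixed order as $1,\dots,P$. Let $\sigma_p$ be the sum of the first $p$ allowances, with $\sigma_0=0$. Since $\sum_{k=0}^n\omega(n,k)<4$, we have $\sigma_P\le x_n/4$.

\begin{algorithm}[ht]
\caption{Restarted MaxWeight (one phase, begun at time $s$; the first begins at time $0$)}\label{alg}
\begin{algorithmic}[1]
\STATE Let $n\ge0$ be the least integer with $q(s)\le x_n$, and set $p=1$.
\FOR{$t=s,s+1,\dots$}
\STATE While $p\le P$ and $\Psi(t)>\ell(t)+\sigma_p$, increase $p$ by one.
\STATE If $p>P$, the phase \emph{fails}. Otherwise, if $t=s+G_n$, it \emph{succeeds}. In both cases, stop and begin the next phase at time $t$.
\STATE If $t=s$, or $p$ has just changed, or the current trial is over, begin a trial of the $p$-th scale.
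\STATE In order of index, each available server $j$ starts a job from the queue that maximizes $u_i(t)\bar\mu_{i,j}(t)$ among those with a waiting job, if any. Ties go to the smallest $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A queue with $u_i(t)>0$ holds more than $J$ jobs, so it has a waiting job for every available server. The last line therefore attains the maximum over all queues. Jobs in service are unaffected by the start of a block, trial or phase.

\section{Main Result}

\subsection{Restarted MaxWeight}

We describe the nonstationarity by two numbers $\eps>0$ and $K\ge0$, neither known to the algorithm. Put
\[
T_\eps=\frac{I(\US+\UA/J)}{\eps^2}+\frac W\eps ,
\]
where $W$ is the window length of the capacity region defined below.

\begin{assumption}\label{ass}
There is a deterministic set of slots, called jump times, with the following properties.
\begin{enumerate}
\item[(1)] If $t<t'\le t+I\US/\eps^2$ and $(t,t']$ contains no jump time, then $|\mu_{i,j}(t)-\mu_{i,j}(t')|\le\eps$ for all $i,j$.
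\item[(2)] Any $N$ consecutive slots contain at most $K+N/T_\eps$ jump times.
\end{enumerate}
\end{assumption}

The capacity region is that of \cite{YSY}. As in the proofs there, the window is common to all queues. Thus $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(W)$ means that there are numbers $\alpha_{i,j}(t)\ge0$ with $\sum_i\alpha_{i,j}(t)\le1$, and integers $1\le w(t)\le W$, such that for all $i$ and $t$,
\begin{equation}\label{eq:cap}
\sum_{\tau=t}^{t+w(t)-1}(\lambda_i(\tau)+\delta)\le\sum_{\tau=t}^{t+w(t)-1}r_i(\tau),\qquad\text{where }\ r_i(\tau)=\sum_j\alpha_{i,j}(\tau)\mu_{i,j}(\tau).
\end{equation}
Since $\sum_ir_i(\tau)\le J$, this forces $I\delta\le J$. Define
\[
\nu=\min\{I,\US\},\qquad \Lambda=\frac{\nu\,(J+\UA)^2(\US+W)}{\delta}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(W)$ with
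\begin{equation}\label{eq:cond}
\delta\ge3\cdot10^6\,\nu\,\frac JI\,\eps .
\end{equation}
Then under Algorithm~\ref{alg}, for every $t\ge0$,
\begin{equation}\label{eq:mean}
E\Big[\sum_iQ_i(t)\Big]\le C(K+1)\log^2(K+2)\,\Lambda ,
\end{equation}
and for every $y>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sum_iQ_i(t)\ge y\Lambda\Big)\le C\exp\Big(K-\frac{c\,y}{\log^2(2+\min\{y,\Lambda\})}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $K$ and a fixed system, \eqref{eq:tail} shows that every moment of $\delta q(t)$ is bounded uniformly in $t$ and $\delta$. It also gives an exponential tail with rate $\Omega(\delta/\log^2(1/\delta))$.

\paragraph{Stationary Setting:} Constant service rates satisfy Assumption~\ref{ass} with $K=0$ and every $\eps$. Hence $\sup_tE[q(t)]\le C\Lambda$ for every $\delta>0$. There is no transient term like the term of order $\delta^{-4}t^{-1}\log^2t$ in \cite[Theorem 3]{YSY}.

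\paragraph{Nonstationary Setting:} The following cases are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(W)$ with $\delta>0$. Algorithm~\ref{alg} satisfies $\sup_tE[q(t)]\le C\Lambda$ in each of the following cases.
\begin{enumerate}
\item[(1)] Every rate changes by at most $v$ per slot, and $\delta\ge3\cdot10^6\,\nu\frac JI(I\US v)^{1/3}$.
\item[(2)] The rates are constant between jumps at least $H_0$ slots apart, $\UA\le J\US$, $W^2\le I\US H_0$, and $\delta\ge6\cdot10^6\,\nu\frac JI(I\US/H_0)^{1/2}$.
\item[(3)] The hypotheses of \cite[Theorem 1]{YSY} hold for some discount factor.
\end{enumerate}
Moreover, suppose that the sum of $\max_{i,j}|\mu_{i,j}(t+1)-\mu_{i,j}(t)|$ over any $N$ consecutive slots is at most $V(N)$, where $V(N)=o(N)$. Then $\sup_tE[q(t)]<\infty$, however small $\delta$ is.
\end{corollary}

The asymptotic bound in \cite[Theorem 1]{YSY} is $35322\,IJ^2\US^2\UA^2W/\delta$. For comparison, $\Lambda\le8\nu J^2\US\UA^2W/\delta$.

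\subsection{Lower Bounds for Every Algorithm}

In the next theorem the algorithm may be randomized, and it may know the arrival rates and every parameter in the statement.

\begin{theorem}\label{thm:lower}
Let $I$ and $J$ be even with $2\le I\le J$, and let $\US\ge2$ and $\delta>0$. In each case below, every algorithm has an instance with $\UA=J$ and $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(1)$ that has the stated properties.
\begin{enumerate}
\item[(1)] If $0<I\US v\le10^{-3}$ and $\delta\le10^{-4}\frac JI(I\US v)^{1/3}$: every rate changes by at most $v$ per slot, and the system is unstable.
\item[(2)] If $H_0\ge I\US$ is an integer and $\delta\le10^{-5}\frac JI(I\US/H_0)^{1/2}$: the rates change only at multiples of $H_0$, and the system is unstable.
\item[(3)] If $\delta\le cJ/I$: the rates are constant, and $\sup_tE[q(t)]\ge cJ^2\US/\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each part matches the corresponding upper bound within a factor $C\nu$. For these systems, if either $I$ or $\US$ is bounded, the slackness needed for stability under drift $v$ is therefore
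\[
\Theta\Big(\frac JI\,(I\US v)^{1/3}\Big).
\]
The discussion after \cite[Theorem 1]{YSY} arrives at a loss nearly linear in the variation during one service, by considering only the second part of their Assumption 1. Part (1) shows that such a variation bound alone cannot give a nearly linear loss. Their theorem, which imposes both parts, is not affected.

\section{Proof Roadmaps}

\subsection{Restarted MaxWeight: Theorem~\ref{thm:main}}

Here we suppress all parameters except $\delta$. We analyze only one scale, for which $\eta\asymp\delta$, $T\asymp\delta^{-2}$ and $B\asymp\delta^{-1}$. The other scales may behave arbitrarily, because their allowances limit the backlog they can add.

\paragraph{One Trial:} As in \cite{YSY}, we split the Lyapunov drift into an arrival term and a service term. Between jumps, and while $\Psi>0$, the function $\Phi$ falls at rate $\delta$ up to an error of order $\eta T$. So with high constant probability a trial either reaches the next jump time or makes progress of order $B$.

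\paragraph{Consecutive Trials:} No trial raises $\Psi$ by more than $2B$, and each jump time is charged to one trial. Hence $\Psi$ is dominated by a reflected walk with steps $\pm2B$ and negative drift. A jump costs $O(1/\delta)$, although it could spoil a block of $\delta^{-2}$ slots if nothing were restarted.

\paragraph{From Phases to a Fixed Time:} When $x_n\asymp y/\delta$, our scale has an allowance of at least about $By/\log^2y$. The phase therefore fails with probability at most about $\exp(-cy/\log^2y)$. A long queue at time $t$ requires a recent failure at a high level. Successful phases have a fixed length, so only seven phases of each level enter the union bound.

\subsection{Lower Bounds: Theorem~\ref{thm:lower}}

Each server is slightly faster on one hidden job type and slightly slower on another. The load can be carried only by using the fast assignments. They are redrawn before any algorithm can identify them, so the backlog grows linearly.

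\section{Conclusions}

One untuned algorithm keeps the expected queue length at $O(1/\delta)$ up to the largest order of drift and jump frequency at which stability is possible. The upper and lower bounds still differ by the factor $\min\{I,\US\}$, and we do not know whether the logarithms in \eqref{eq:tail} are necessary. The constants were chosen to keep the proofs short. They are too large for practical use, and we have not evaluated the algorithm numerically.

\appendix
\section*{Appendices: Table of Contents}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, Appendix~\ref{app:cor} proves Corollary~\ref{cor}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:aux} proves the auxiliary Lemmas~\ref{lem:conc} and~\ref{lem:arith}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal F_t$ be generated by all $A_i(\tau)$ and $S_{i,j}(\tau)$ with $\tau<t$. Blocks, trials and phases begin at stopping times. When we study one of them, probabilities and the norm $\|Y\|=(E[Y^2])^{1/2}$ are conditional on the history at its beginning.

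The decisions in slot $\tau$ depend only on $\mathcal F_\tau$ and the arrivals in slot $\tau$, and the $S_{i,j}(\tau)$ are independent of these. Moreover, $\xi=1-\mu_{i,j}(\tau)S_{i,j}(\tau)$ satisfies
\begin{equation}\label{eq:xi}
E[\xi]=0,\qquad|\xi|\le\US,\qquad E[\xi^2]\le\mu_{i,j}(\tau)^2\,\US\,E[S_{i,j}(\tau)]\le\US .
\end{equation}

\subsection{Choosing the Scale}

Let $\rho=I\delta/\nu$, so that $\rho\le J$. Choose $m$ so that $\eta=2^{-m}$ lies in $(\rho/(6c_1J),\,\rho/(3c_1J)]$. By \eqref{eq:cond}, $\eta\ge16\eps$. Put $\bar H=I\max\{\US,\UA/J\}/\eta^2\ge H$, and let $k\ge m$ be the least integer for which $T\ge\max\{\bar H,W/\eta\}$.

From now on $\eta,h,H,T,B$ refer to this scale. They satisfy
\begin{equation}\label{eq:par}
T<2\max\{\bar H,W/\eta\}\le T_\eps/8,\qquad \rho T\ge3B,\qquad\max\{JW,I\UA\}\le J\eta T\le B .
\end{equation}
By Assumption~\ref{ass}(1), each rate varies by at most $\eta$ over any $H$ consecutive slots not separated by a jump.

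Until Section~\ref{sec:phase} we fix a cap
\begin{equation}\label{eq:L}
L\ge(J+\UA)(\US+W)/\eta .
\end{equation}
Define $\tilde u_i(t)=\max\{u_i(t),1/\US\}$. By \eqref{eq:L}, both $u_i$ and $\tilde u_i$ change by at most $\eta$ over any $\US+W$ slots.

Call a slot \emph{saturated} if $\max_iu_i(t)=1$, and call an interval saturated if all its slots are. In a saturated slot no server idles. Since $1/\US\le\bar\mu_{i,j}\le1$, such a slot also satisfies
\begin{equation}\label{eq:sat}
\max_i\tilde u_i(t)\bar\mu_{i,j}(t)=\max_iu_i(t)\bar\mu_{i,j}(t),\qquad\delta\sum_i\tilde u_i(t)\ge\delta\max\{1,I/\US\}=\rho .
\end{equation}

\subsection{Decomposing the Lyapunov Drift}

Consider a trial begun at time $s$. Let $s'$ be the smaller of $s+T$ and the first jump time after $s$. For the analysis, let the trial continue until $s'$ regardless of $\Psi$. This does not affect the queues up to the time at which the real trial ends.

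The derivative $\phi'$ is $(1/L)$-Lipschitz, and $\sum_i(A_i-\sum_jD_{i,j})^2\le\UA\sum_iA_i+J^2$. Hence
\[
\Phi(t+1)-\Phi(t)\le\sum_i\Big(u_i(t)+\frac{\UA}{2L}\Big)A_i(t)-\sum_{i,j}u_i(t)D_{i,j}(t)+\frac{J^2}{2L}.
\]
Covering $[s,s')$ by consecutive windows from \eqref{eq:cap} gives $\sum_{t=s}^{s'-1}\sum_i\lambda_i(t)\le J(T+W)\le2JT$. Define the martingale
\[
M^{\mathrm A}(t)=\sum_{\tau=s}^{t-1}\sum_i\Big(u_i(\tau)+\frac{\UA}{2L}\Big)(A_i(\tau)-\lambda_i(\tau)),
\]
and let $\Xi^{\mathrm A}=2\max_{s\le t\le s'}|M^{\mathrm A}(t)|$. The coefficients are at most $2$, and $\operatorname{Var}A_i(\tau)\le\UA\lambda_i(\tau)$. Independence across queues and Doob's inequality give
\begin{equation}\label{eq:XiA}
\|\Xi^{\mathrm A}\|\le4\sqrt{8\UA JT}\le12J\eta\sqrt{T\bar H}.
\end{equation}
By \eqref{eq:L}, $(2JT\UA+J^2T)/(2L)\le J\eta T$. So for $s\le t_1\le t_2\le s'$,
\begin{equation}\label{eq:drift}
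\Phi(t_2)-\Phi(t_1)\le\sum_{t=t_1}^{t_2-1}\sum_iu_i(t)\lambda_i(t)-\sum_{t=t_1}^{t_2-1}\sum_{i,j}u_i(t)D_{i,j}(t)+J\eta T+\Xi^{\mathrm A}.
\end{equation}

\subsection{Bounding the Arrival Term}

Suppose that $[t_1,t_2)$ is saturated. Starting from $t_1$, cover it by consecutive windows from \eqref{eq:cap}. In a window $[t_0,t_0+w)$, each of $\sum_{t,i}\lambda_i(t)$ and $\sum_{t,i}r_i(t)$ is at most $Jw$. If the window lies inside $[t_1,t_2)$, then \eqref{eq:cap} and \eqref{eq:sat} give
\begin{align*}
\sum_{t,i}u_i(t)\lambda_i(t)&\le\sum_{t,i}\tilde u_i(t_0)\lambda_i(t)+J\eta w\\
&\le\sum_{t,i}\tilde u_i(t_0)r_i(t)-\rho w+J\eta w
\ \le\ \sum_{t,i}\tilde u_i(t)r_i(t)-\rho w+2J\eta w .
\end{align*}
A final incomplete window adds at most $JW$ to the left side, and $\rho W\le JW$. By \eqref{eq:par},
\begin{equation}\label{eq:arr}
\sum_{t=t_1}^{t_2-1}\sum_iu_i(t)\lambda_i(t)\le\sum_{t=t_1}^{t_2-1}\sum_{i,j}\alpha_{i,j}(t)\tilde u_i(t)\mu_{i,j}(t)-\rho(t_2-t_1)+4J\eta T .
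\end{equation}

\subsection{Bounding the Service Term}

Fix a server $j$ and a block $\mathcal B$ of the trial, truncated at $s'$. We describe a job by its starting slot $\tau$, its type $i$ and its service time $S$.

\begin{lemma}\label{lem:conc}
There are random variables $Z_1,\dots,Z_I\ge0$, measurable at the end of $\mathcal B$ and satisfying $\|Z_i\|\le2000\eta$, with the following properties.
\begin{enumerate}
\item[(1)] If server $j$ is available in slot $\tau\in\mathcal B$, then $\mu_{i,j}(t)\le\bar\mu_{i,j}(\tau)+2\eta+Z_i$ for all $i$ and all $t\in\mathcal B$.
\item[(2)] The sum of $(\bar\mu_{i,j}(\tau)-\mu_{i,j}(\tau))^+S$ over the jobs that server $j$ starts and finishes in $\mathcal B$ is at most $38\eta H+h\sum_iZ_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:aux}. We use the lemma to compare the actual service with the allocation $\alpha$.

\begin{lemma}\label{lem:serv}
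There is $\Xi_{\mathcal B,j}\ge0$, measurable at the end of $\mathcal B$ and satisfying $\|\Xi_{\mathcal B,j}\|\le4100\eta H$, such that for every saturated $[t_1,t_2)\subseteq\mathcal B$,
\[
\sum_{t=t_1}^{t_2-1}\sum_i\big[\alpha_{i,j}(t)\tilde u_i(t)\mu_{i,j}(t)-u_i(t)D_{i,j}(t)\big]\le\Xi_{\mathcal B,j}.
\]
\end{lemma}

\begin{proof}
The server is busy throughout $[t_1,t_2)$. At most $2\US$ of these slots belong to jobs not contained in the interval, and each such slot contributes at most $1$.

Consider a job $(\tau,i,S)$ contained in the interval. For each of its slots $t$ and each type $i'$, Lemma~\ref{lem:conc}(1), \eqref{eq:sat} and the scheduling rule give
\[
\tilde u_{i'}(t)\mu_{i',j}(t)\le\tilde u_{i'}(\tau)\bar\mu_{i',j}(\tau)+3\eta+Z_{i'}\le u_i(\tau)\bar\mu_{i,j}(\tau)+3\eta+Z_{i'} .
\]
The weight of queue $i$ in the job's last slot is at least $u_i(\tau)-\eta$. So the slots of this job contribute at most
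\[
u_i(\tau)(\mu_{i,j}(\tau)S-1)+(\bar\mu_{i,j}(\tau)-\mu_{i,j}(\tau))^+S+4\eta S+\sum_{t=\tau}^{\tau+S-1}\sum_{i'}\alpha_{i',j}(t)Z_{i'} .
\]
Let $M(t)$ be the sum of the first term over all jobs that the server starts in $\mathcal B$ before slot $t$. By \eqref{eq:xi}, $M$ is a martingale, and Doob's inequality gives $\|\max_t|M(t)|\|\le2\sqrt{\US H}\le2\eta H$.

The jobs contained in $[t_1,t_2)$ are consecutive, so their first terms add up to an increment of $M$. By Lemma~\ref{lem:conc}(2), we may take
\[
\Xi_{\mathcal B,j}=2\US+2\max_t|M(t)|+42\eta H+h\sum_iZ_i+\sum_{t\in\mathcal B}\sum_i\alpha_{i,j}(t)Z_i .
\]
The $\alpha_{i,j}(t)$ are deterministic and $\US\le\eta H$. Hence the norm is at most $(2+4+42+2000+2000)\eta H$.
\end{proof}

\subsection{The Outcome of One Trial}

Call the trial \emph{good} if
\begin{equation}\label{eq:good}
\Psi(t)\le(\Psi(s)-\rho(t-s))^++B
\end{equation}
for every $t\in[s,s']$ up to and including the time at which the trial is over. Otherwise call it \emph{bad}. Which case holds is determined when the trial is over.

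\begin{lemma}\label{lem:trial}
A trial is bad with probability at most $\bar H/(32T)\le1/32$.
\end{lemma}

\begin{proof}
Let $\Xi=5J\eta T+\Xi^{\mathrm A}+\sum_{\mathcal B,j}\Xi_{\mathcal B,j}$. By \eqref{eq:drift}, \eqref{eq:arr} and Lemma~\ref{lem:serv}, every saturated $[t_1,t_2)\subseteq[s,s')$ satisfies
\[
\Phi(t_2)-\Phi(t_1)\le-\rho(t_2-t_1)+\Xi .
\]
Fix $t\in[s,s']$. If $\Psi>0$ on $[s,t)$, this gives $\Psi(t)\le(\Psi(s)-\rho(t-s))^++\Xi$. Otherwise, let $t_1-1$ be the last slot in $[s,t)$ with $\Psi=0$. Then $\Psi(t_1)\le I\UA$ and $[t_1,t)$ is saturated, so $\Psi(t)\le I\UA+\Xi$. Thus the trial is good whenever $\Xi+I\UA\le B$.

There are at most $T/H$ blocks. For each block, subtract from $\sum_j\Xi_{\mathcal B,j}$ its conditional mean at the beginning of that block. The means add up to at most $4100J\eta T$. The centered variables are orthogonal, so their sum has norm at most $4100J\eta\sqrt{TH}$. With \eqref{eq:par} and \eqref{eq:XiA}, we obtain
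\[
\Xi+I\UA\le4106J\eta T+\Xi',\qquad\|\Xi'\|\le4112J\eta\sqrt{T\bar H}.
\]
By Chebyshev's inequality, the trial is bad with probability at most $(4112/(c_1-4106))^2\bar H/T\le\bar H/(32T)$.
\end{proof}

\subsection{Consecutive Trials}

\begin{lemma}\label{lem:run}
Suppose that trials of scale $(m,k)$ are run one after another without end from time $s$. Let $G>0$ and $z\ge1$. With probability at least $1-C(G\bar H/T^2+K+z)e^{-z}$,
\[
\Psi(t)\le\big(\Psi(s)-B(t-s)/T\big)^++4B(K+z+1)\qquad\text{for all }t\in[s,s+G].
\]
\end{lemma}

\begin{proof}
Let $N_0=\lceil2(G/T+K+z)\rceil$ and $p_0=\bar H/(32T)$. Let $\mathcal E$ be the event that, among the first $N_0$ trials, every run of $N$ consecutive trials contains at most $N/8+z$ bad ones, for every $N$.

If $\mathcal E$ fails, some violating run begins with a bad trial. For a fixed run with $N_{\mathrm b}$ bad trials, Lemma~\ref{lem:trial} and successive conditioning give
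\[
E\big[e^{N_{\mathrm b}};\ \text{the first trial of the run is bad}\big]\le ep_0(1+(e-1)p_0)^{N-1}\le ep_0e^{N/16}.
\]
By Markov's inequality and a union bound, $\Pr(\mathcal E^c)\le N_0\sum_{N\ge1}ep_0e^{-z-N/16}$. This is at most the stated error probability.

Assume that $\mathcal E$ holds. Call a trial \emph{full} if it is good and its time $s'$ is $T$ slots after its beginning. By \eqref{eq:good}, a good trial is not over before $s'$. So a good trial that is not full has a jump time after its beginning and no later than its end.

A run of $N$ trials lasts at most $NT$ slots. By Assumption~\ref{ass}(2) and \eqref{eq:par}, it contains at most $K+N/8$ good trials that are not full. In total, at most $N/4+K+z$ of its trials are not full. In particular, more than $G/T$ of the first $N_0$ trials are full, so these $N_0$ trials cover $[s,s+G]$.

Let $\Psi_l$ be the value of $\Psi$ after $l$ trials. During any trial, including at its end, $\Psi$ exceeds its initial value by at most $B+I\UA\le2B$. If trial $l$ is full, then $\rho T\ge3B$ gives $\Psi_l\le\max\{\Psi_{l-1}-2B,B\}$. Hence
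\[
\Psi_l\le\max\{\Psi_{l-1}+\chi_l,\ B\},
\]
where $\chi_l=-2B$ for a full trial and $\chi_l=2B$ otherwise. The sum of $\chi_l$ over a run of $N$ trials is at most $-BN+4B(K+z)$. Unrolling the recursion yields
\[
\Psi_l\le(\Psi(s)-lB)^++B+4B(K+z).
\]
If $t$ lies in trial $l+1$, then $\Psi(t)\le\Psi_l+2B$ and $l\ge(t-s)/T-1$. The lemma follows.
\end{proof}

\subsection{The Failure Probability of a Phase}\label{sec:phase}

Define
\[
\Lambda'=\frac{I(J+\UA)^2(\US+W)}{J\eta},\qquad y_n=\frac{x_n}{12\Lambda'},\qquad F(y)=\frac y{\log_2^2(4\min\{y,\Lambda'\})}.
\]
Then $3c_1\Lambda\le\Lambda'\le6c_1\Lambda$. Call level $n$ \emph{high} if $y_n\ge2$. At a high level, the cap satisfies \eqref{eq:L}, and $I\UA\le x_n/4$. The next lemma is a calculation, given in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:arith}
If $n$ is high, then $n\ge k$, and $\zeta=a_{m,k}/(4B)$ satisfies
\[
(1+G_n\bar H/T^2+\zeta)\,e^{-\zeta}\le Ce^{-cF(y_n)}.
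\]
\end{lemma}

\begin{lemma}\label{lem:phase}
A phase of a high level $n$ fails with probability at most $\pi_n:=C\exp(K-cF(y_n))$.
\end{lemma}

\begin{proof}
Let $z=\zeta-K-2$. If $z<1$, then $1\le e^{3+K-\zeta}$, and the claim follows from Lemma~\ref{lem:arith}. Assume that $z\ge1$.

Let $p^*$ be the position of $(m,k)$ in the list of scales. The phase can fail only if $p$ reaches $p^*$. Let $s_1$ be the first time at which it does. If $s_1$ is the beginning of the phase, then $\Psi(s_1)\le x_n=\ell(s_1)$. Otherwise, $\Psi(s_1-1)\le\ell(s_1-1)+\sigma_{p^*-1}$. Since $I\UA\le B$ and $J2^{-n}\le B/T\le B$, in both cases
\[
\Psi(s_1)\le\ell(s_1)+\sigma_{p^*-1}+2B .
\]
From $s_1$ until $p$ increases again or the phase ends, the system coincides with the one in Lemma~\ref{lem:run}. Apply that lemma with $G=G_n$. The target $\ell$ is nonnegative and falls at rate at most $B/T$. So on the event of the lemma, at all these times,
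\[
\Psi(t)\le\ell(t)+\sigma_{p^*-1}+2B+4B(K+z+1)\le\ell(t)+\sigma_{p^*}.
\]
Hence $p$ never passes $p^*$, and the phase succeeds. Lemma~\ref{lem:arith} bounds the probability of the complementary event.
\end{proof}

\subsection{Bounding the Queue Length at a Fixed Time}

By \eqref{eq:psi}, $3IL=x_n/4$ and $\sigma_P\le x_n/4$, a phase of level $n$ has two properties.
\begin{itemize}
\item Throughout the phase, including at its end, $q\le\frac32x_n+I\UA$.
\item If it succeeds, it lasts exactly $G_n$ slots and ends with $q\le x_n/2$. The next level is then at most $\max\{n-1,0\}$.
\end{itemize}
Fix a high level $N$, so that $I\UA\le x_N/4$. By the first property, a phase of level $n<N$ is followed by one of level at most $N$. A phase of level $n\ge N$ is followed by one of level at most $n+1$.

Suppose that $q(t)>2x_N$. The phase containing slot $t$ then has level greater than $N$. The first phase has level $0$, so some earlier phase failed. Let $n$ be the level of the last one that did. The phases after it, up to the current one, have strictly decreasing levels, all greater than $N$. Hence $n\ge N$, and these levels are at most $n+1$. Since $G_n+\sum_{n'\le n+1}G_{n'}<7G_n$, the failed phase began in $(t-7G_n,t]$.

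At most six successful phases of level $n$ fit in this interval before the first failed one. So one of the first seven level-$n$ phases begun after time $t-7G_n$ fails. Each of them begins at a stopping time, and Lemma~\ref{lem:phase} gives
\[
\Pr(q(t)>2x_N)\le7\sum_{n\ge N}\pi_n\le C\exp(K-cF(y_N)).
\]
The last step uses $F(2^ly)\ge2^lF(y)/(1+l)^2$ and $\inf_{y\ge2}F(y)>0$.

If $y\Lambda>100\Lambda'$, let $N$ be the largest level with $2x_N<y\Lambda$. It exists because $x_0\le12\Lambda'$. This level is high, and $y_N$ is within an absolute constant factor of $y$. This proves \eqref{eq:tail} for such $y$. For the remaining $y\le600c_1$, the bound holds after enlarging $C$.

Finally, the right side of \eqref{eq:tail} is at most $C\exp(-cy/\log^2(2+y))$ once $y\ge C(K+1)\log^2(K+2)$. Integrating over $y$ gives \eqref{eq:mean}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\paragraph{Case (1).} We may assume $v>0$. Assumption~\ref{ass} holds with $\eps=(I\US v)^{1/3}$, $K=0$ and no jump times.

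\paragraph{Case (2).} Take $\eps=2(I\US/H_0)^{1/2}$. Then $T_\eps\le H_0$, so Assumption~\ref{ass} holds with $K=1$.

\paragraph{Case (3).} Let $\gamma$ be the discount factor, $\beta=1-\gamma$ and $g=\frac4\beta\log\frac1\beta$. The hypotheses of \cite[Theorem 1]{YSY} imply $\beta\le1/(1+e^{1.5})$ and $\delta\ge451IJ\US^2\beta^{1/3}\log\frac1\beta$. They also include
\[
\Big|\frac1{\mu_{i,j}(t)}-\frac1{\mu_{i,j}(t')}\Big|\le\frac{\gamma^{1-|t-t'|}}g\qquad\text{for }0<|t-t'|\le2g .
\]
We have $\gamma^{-1/\beta}\le4$ and $\mu_{i,j}\le1$. So a rate changes by at most $\beta$ over any step of at most $\lceil1/\beta\rceil$ slots, and therefore
\[
|\mu_{i,j}(t)-\mu_{i,j}(t')|\le\beta+\beta^2|t-t'|\qquad\text{for all }t,t' .
\]
As $\beta=O(\delta^3)$, this is the $O(\delta^6)$ limit on sustained drift quoted in the introduction. It also gives Assumption~\ref{ass} with $\eps=2(I\US)^{1/3}\beta^{2/3}$, $K=0$ and no jump times.

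Since $\delta\le J$, we have $\beta^{1/3}\le1/451$, so $\log\frac1\beta>18$. Hence $\delta\ge8000IJ\US^2\beta^{1/3}$, which in turn gives $\beta^{1/3}\le1/8000$. Thus
\[
3\cdot10^6J\eps\le750J(I\US)^{1/3}\beta^{1/3}\le\delta ,
\]
and \eqref{eq:cond} holds.

\paragraph{Sublinear variation.} Choose $\eps$ to satisfy \eqref{eq:cond}. Declare a jump time whenever the variation accumulated since the previous one, or since time $0$, first exceeds $\eps$. Then Assumption~\ref{ass}(1) holds. Any $N$ consecutive slots contain at most $1+V(N)/\eps$ jump times, and this is at most $K+N/T_\eps$ for some finite $K$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Random Instance}

Let $H_0\ge1$ be an integer and $0<a\le1/4$, with
\begin{equation}\label{eq:low}
a^2H_0\le I\US/250000,\qquad\delta\le Ja/(54I).
\end{equation}
Let $\psi(t)\in[0,a]$ have period $H_0$ and average $\bar\psi\ge a/2$. Split the types into groups $\{2g-1,2g\}$, the servers into pairs $\{2p-1,2p\}$, and time into epochs of $H_0$ slots.

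In each epoch, pair $p$ has a hidden group $g_p$ and a hidden sign $s_p$. Let $n_g$ be the number of pairs with $g_p=g$, and put $f_g=\min\{n_g,J/I\}$. If the $g_p$ are independent and uniform, then $n_g$ has mean $J/I\ge1$ and variance at most $J/I$. Hence
\[
E[f_g]=\frac JI-\frac12E\Big|n_g-\frac JI\Big|\ge\frac J{2I}.
\]
Since $\sum_gf_g\le J/2$, the event $\mathcal G=\{\sum_gf_g\ge J/8\}$ has probability at least $1/3$. Independently in each epoch, we draw the groups from this law conditioned on $\mathcal G$, and we draw independent uniform signs.

Service times take the values $1$ and $\US$. For a server $j$ in pair $p$, set
\[
E[S_{i,j}(t)]=\frac32-s_p(-1)^{i+j}\psi(t)\,\mathbf 1\{i\text{ is in group }g_p\}.
\]
Arrivals are binomial with $J$ trials and mean $\lambda_i(t)=R(t)-\delta$, where $R(t)=\frac{2J}{3I}(1+\psi(t)/6)$. They do not depend on the hidden variables.

\subsection{Every Realization Has Slackness $\delta$}

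Fix a slot. A pair works on a group by placing one server on each of its two types. Both mean service times can be made $\frac32-\psi$ on the pair's hidden group, and they equal $\frac32$ on the other groups.

Each type needs rate $R$. For group $g$, supply rate $\frac23f_g\le R$ from the pairs with $g_p=g$. This takes $f_g(1-\frac23\psi)\le n_g$ units of their time. The remaining rate takes at most $\frac32R-f_g$ units of the time of any pairs. On $\mathcal G$, the total time is at most
\[
\frac I2\cdot\frac32R-\frac23\psi\cdot\frac J8=\frac J2 ,
\]
which is the number of pairs. So $\boldsymbol\lambda+\delta\mathbf 1\in\mathcal C(1)$.

\subsection{Bounding the Departures}

Fix an epoch and a pair $p$. Let $N_g$ count the jobs of group $g$ that the pair starts in the epoch, so that $\sum_gN_g\le2H_0$. Let $Y$ be the sum of $(-1)^{i+j}\psi(\tau)$ over the jobs counted by $N_{g_p}$, where $i$, $j$ and $\tau$ are the type, server and starting slot of the job. Then $|Y|\le2H_0\bar\psi$.

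Condition on all hidden variables except $s_p$. Let $P_\pm$ be the law of the history through this epoch when $s_p=\pm1$, where the history includes the service times of all started jobs. Let $P_0$ be its law when all mean service times of this pair equal $\frac32$ during the epoch. The law $P_0$ does not depend on $g_p$.

A service time with mean $\frac32+x$ equals $\US$ with probability $\theta_x=(\frac12+x)/(\US-1)$. For $|x|\le a$,
\[
\mathrm{KL}\big(\mathrm{Ber}(\theta_0)\,\|\,\mathrm{Ber}(\theta_x)\big)\le\frac{(\theta_x-\theta_0)^2}{\theta_x(1-\theta_x)}\le\frac{32a^2}{\US}.
\]
By the chain rule, $\mathrm{KL}(P_0\|P_\pm)\le32a^2E_0[N_{g_p}]/\US$. With independent uniform groups, the average of $E_0[N_{g_p}]$ is at most $4H_0/I$. After conditioning on $\mathcal G$ it is at most $12H_0/I$. Pinsker's and Jensen's inequalities, with \eqref{eq:low}, now give
\[
E[s_pY]\le4H_0\bar\psi\,\Big(\frac{192a^2H_0}{I\US}\Big)^{1/2}\le\frac{H_0\bar\psi}9 .
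\]

Let $t$ be a multiple of $H_0$, and let $N(t)$ count all jobs started before slot $t$. Their total service time is at most $J(t+\US)$. Its expectation is $\frac32E[N(t)]$ minus the sum of $E[s_pY]$ over all pairs and epochs. Therefore
\[
E[N(t)]\le\frac{2Jt}3+\frac{J\bar\psi t}{27}+J\US .
\]
The expected number of arrivals before slot $t$ is $(\frac{2J}3+\frac{J\bar\psi}9-I\delta)t$. Using $\bar\psi\ge a/2$ and \eqref{eq:low}, we conclude that
\begin{equation}\label{eq:growth}
E[q(t)]\ge\frac{Ja}{54}\,t-J\US .
\end{equation}

The expectation in \eqref{eq:growth} includes the choice of the instance. The total queue falls by at most $J$ per slot, so $\liminf_tt^{-2}\sum_{\tau\le t}E[q(\tau)]>0$. Also $q(t)\le IJt$. By the reverse Fatou lemma, some realization of the hidden variables has $\limsup_tt^{-2}\sum_{\tau\le t}E[q(\tau)]>0$. That instance is unstable.

\subsection{Choosing the Parameters}

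\paragraph{Part (1).} Take
\[
H_0=2\Big\lfloor\frac{(I\US v)^{1/3}}{80v}\Big\rfloor,\qquad a=\frac{vH_0}2,\qquad\psi(t)=v\operatorname{dist}(t,H_0\mathbb Z).
\]
The argument of the floor exceeds $1$, so $(I\US v)^{1/3}/160\le a\le(I\US v)^{1/3}/80$. Then $\bar\psi=a/2$ and $a^2H_0=2a^3/v\le I\US/256000$, and \eqref{eq:low} holds. Since $\psi$ vanishes when the hidden variables are redrawn, each mean service time changes by at most $v$ per slot. These means are at least $1$, so the rates also change by at most $v$.

\paragraph{Part (2).} Take $\psi\equiv a=(I\US/H_0)^{1/2}/500$.

\paragraph{Part (3).} Take $\psi\equiv a=54I\delta/J$ and $H_0=\lfloor I\US/(250000a^2)\rfloor$, and keep the hidden variables of the first epoch forever. When $I\delta/J$ is below a small absolute constant, \eqref{eq:growth} at $t=H_0$ gives
\[
E[q(H_0)]\ge I\delta H_0-J\US\ge cJ^2\US/\delta .
\]
Some realization attains at least this average. \qed

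\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $i$, and list the type-$i$ jobs that server $j$ starts in $\mathcal B$. Let $X_N$ be the total service time of the first $N$ of them. Let $Y_N$ be the sum of $1-\mu_{i,j}(\tau)S$ over these $N$ jobs. Then $N\le X_N$ and $|Y_N|\le X_N$. The rate varies by at most $\eta$ in $\mathcal B$, so for $N\ge1$,
\begin{equation}\label{eq:est}
|N/X_N-\mu_{i,j}(t)|\le|Y_N|/X_N+\eta\qquad\text{for all }t\in\mathcal B .
\end{equation}

Let $N(t)$ count the listed jobs started before slot $t$. By \eqref{eq:xi} and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\theta Y_{N(t)}-\theta^2\US N(t))$ is a supermartingale whenever $|\theta|\le1/\US$.

For $l\in\mathbb Z$, let $\Delta_l$ be the maximum of $|Y_N|/X_N$ over the $N$ with $2^{l-1}h<X_N\le2^lh$, or $0$ if there is none. For $0<z\le1$, the maximal inequality with $\theta=\pm z/(4\US)$ gives
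\[
\Pr(\Delta_l>z)\le2\exp\Big(-\frac{2^lhz^2}{16\US}\Big)=2\exp\Big(-\frac{2^lz^2}{16\eta^2}\Big).
\]
This bound is trivial for $z>1$. Integrating it gives $E[\Delta_l^8]\le48(16\eta^22^{-l})^4$.

Put $\Gamma_l=(\Delta_l-\eta-\eta2^{-3l/4})^+$. Since $(x-y)^+\le x^4/(9y^3)$ for $x\ge0$ and $y>0$, we have $\|\Gamma_l\|\le200\eta\min\{4^{-l},2^{l/4}\}$. Define $Z_i=\sum_{l\in\mathbb Z}(1+2^l)\Gamma_l$. Then
\[
\|Z_i\|\le200\eta\Big(\frac{10}3+\frac1{2^{1/4}-1}+\frac1{2^{5/4}-1}\Big)\le2000\eta .
\]

Let $e_N=(|Y_N|/X_N-\eta-b(X_N))^+$, with $e_0=0$ and $b(0)=\infty$. If $2^{l-1}h<X_N\le2^lh$, then $e_N\le\Gamma_l\le Z_i$. When the server is available in slot $\tau$, all of the $N=N(\tau)$ earlier jobs are finished. By \eqref{eq:est}, for every $t\in\mathcal B$,
\[
-2\eta-e_N\le\bar\mu_{i,j}(\tau)-\mu_{i,j}(t)\le2\min\{1,b(X_N)\}+2\eta+e_N .
\]
The left inequality proves (1).

For (2), multiply the right inequality by the service time $X_{N+1}-X_N$ and sum over the jobs finished in $\mathcal B$. Let $X^{(i)}$ be their total service time, so that $\sum_iX^{(i)}\le H$. The terms $e_N$ contribute at most
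\[
\sum_l\Gamma_l(2^lh+\US)\le hZ_i .
\]
The jobs with $X_N<\US$ take at most $2\US$ slots. For the others, $X_{N+1}\le2X_N$, so $b(X_N)\le2b(x)$ for $x\in[X_N,X_{N+1}]$. Hence
\[
\sum_N\min\{1,b(X_N)\}(X_{N+1}-X_N)\le2\US+2\int_0^{X^{(i)}}b(x)\,dx\le2\US+8\eta(h+X^{(i)}).
\]
Summed over $i$, this is at most $18\eta H$, because $I\US\le\eta H$. The total is at most $36\eta H+2\eta H+h\sum_iZ_i$. \qed

\subsection{Proof of Lemma~\ref{lem:arith}}

Let $\kappa=\Lambda'/(J\eta T)$. We have $\bar H/H=\max\{1,\UA/(J\US)\}\le(J+\UA)/J$. The definition of $\Lambda'$ then gives
\[
\frac{\Lambda'}{J\eta\bar H}\ge\frac{\bar H}H,\qquad\frac{\Lambda'}{JW}\ge2^m\,\frac{\bar H}H .
\]
By \eqref{eq:par}, either $T<2\bar H$ or $T<2W/\eta$. In the first case, $2\kappa\ge\bar H/H$ and $2^{k-m}=T/H\le4\kappa$. In the second case, $2\kappa\ge2^m\bar H/H$. So in both cases
\begin{equation}\label{eq:kappa}
1\le\bar H/H\le2\kappa,\qquad1+\min\{m,k-m\}\le\log_2(8\kappa).
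\end{equation}

Write $y=y_n\ge2$. Since $J\eta T=IJ\US2^k$, we have $2^{n-k}=y\kappa\ge1$, so $n\ge k$. We also have $2^k\le\Lambda'/\kappa\le2\Lambda'$. Thus $1+n-k\le\log_2(4y)+\log_2(8\kappa)$ and $1+k\le\log_2(4\Lambda')$. Each of these logarithms is at least $2$, so
\[
1+\min\{k,n-k\}\le\log_2(4\min\{y,\Lambda'\})\,\log_2(8\kappa).
\]
Now $x_n/B=12y\kappa/c_1$. Together with \eqref{eq:kappa}, this gives
\[
y\kappa\ \ge\ \zeta\ \ge\ c\,F(y)\,\frac{\kappa}{\log_2^4(8\kappa)}\ \ge\ c\sqrt\kappa\,F(y).
\]
Moreover, $G_n\bar H/T^2=12\cdot4^{n-k}\bar H/H\le24\kappa(y\kappa)^2$. So the factor in front of $e^{-\zeta}$ in the lemma is at most $C(y\kappa)^3$.

Since $F(y)\ge c\sqrt y$, we have $\zeta\ge c\sqrt{y\kappa}$, and hence $(y\kappa)^3e^{-\zeta/2}\le C$. Since $\kappa\ge1/2$, we have $e^{-\zeta/2}\le e^{-cF(y)}$. Multiplying these two bounds proves the lemma. \qed

\end{document}
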